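\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pb}{\bar{\mathbb P}}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Vad}{\mathcal V_{ad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rad}{\mathfrak R}

\begin{document}

\title{\bf Sharp Bounds on the Number of Market States in Robust Drift Control with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask how well the value of a robust control problem with partial information and regime switching can be approximated by keeping only $N$ market states. The systems are scalar with Lipschitz coefficients, a bounded control enters only the drift and the running cost, and the cost lies in $[0,1]$. All rates are worst-case rates over such systems and over finite sets of market states of any size. Firstly, for independent state and observation noises, we show that if the observed signal has energy at most $H$, then for large $H$ the error falls from $1$ to $0$ around $\log N=H/2$, with a Gaussian profile. If only the mean energy is at most $H$, the error is asymptotic to $H/(2\log N)$. Secondly, we treat linear sensors and bounded drifts. With unit Brownian state noise the error is $N^{-\min\{1/2,\,\pi^2/(\pi^2+4T^2)\}+o(1)}$, and with switching noise there is no polynomial rate. Thirdly, we show that the energy bound fails for correlated noises. Finally, we exhibit a portfolio problem in which the maximum principle cannot hold to accuracy $\varepsilon$ with a prior on $e^{c/\varepsilon}$ or fewer states.

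\medskip
\noindent{\bf Key words:} Model uncertainty, partial information, regime switching, worst-case prior, lower bound

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 93E11, 90C47, 94A17.

\section{Introduction}

Fix $T>0$. On a complete probability space $(\Omega,\mathcal F,\PP)$ we are given three independent processes: standard Brownian motions $W$ and $G$, and a finite Markov chain $\alpha$ with generator $(\lambda_{ij})$, where $\alpha(0)=1$ and $\lambda_{12}>0$. Let $M_{ij}$ be the compensated number of jumps from $i$ to $j$, and write $\beta\bullet dM=\sum_{i\ne j}\beta_{ij}\,dM_{ij}$. The augmented filtration of $G$ is $\mathbb G=(\mathcal G_t)$. The set $\Theta$ of market states is finite, of arbitrary size.

In market state $\theta$, the hidden state $X=X^v_\theta$ and the observation $G$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b_\theta(t,X(t),v(t),\alpha(t))\,dt+\sigma_\theta(t,X(t),\alpha(t))\,dW(t)\\
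&\quad+\bar\sigma_\theta(t)\,d\bar W^v_\theta(t)+\beta_\theta(t,X(t-),\alpha(t-))\bullet dM(t),\qquad X(0)=0,\\
d\bar W^v_\theta(t)&=dG(t)-h_\theta(t,X(t),\alpha(t))\,dt,\qquad \bar W^v_\theta(0)=0.
\end{aligned}\right.
\end{equation}
We call $h_\theta$ the sensor.

\begin{definition}
An admissible control is a $\mathbb G$-predictable process with values in $[-1,1]$. These controls form the set $\Vad$.
\end{definition}

The \emph{signal energy} and the likelihood are
$$
\tau^v_\theta=\int_0^Th_\theta(t,X(t),\alpha(t))^2dt,\qquad
R^v_\theta=\exp\Big(\int_0^Th_\theta(t,X(t),\alpha(t))\,dG(t)-\tfrac12\tau^v_\theta\Big).
$$
Under $d\Pb^v_\theta=R^v_\theta\,d\PP$, with expectation $\Eb^v_\theta$, the process $\bar W^v_\theta$ is a Brownian motion. The cost is
$$
J_\theta(v)=\Eb^v_\theta[F^v_\theta],\qquad F^v_\theta=\Psi_\theta(X(T))+\int_0^Tf_\theta(t,X(t),v(t),\alpha(t))\,dt .
$$
For nonempty $S\subset\Theta$ put $\cJ(S)=\inf_{v\in\Vad}\max_{\theta\in S}J_\theta(v)$. Then $\cJ(\Theta)$ is the value of the robust problem of Hao, Wen and Xiong \cite{HWX}, when all priors are allowed and the backward equation has the generator $f_\theta+h_\theta\bar z$. We compare it with the problems that involve few market states.

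\medskip
{\bf Problem (FMS).} For a class $\mathfrak C$ of systems, determine $\Delta_N(\mathfrak C)$, the supremum over $\mathfrak C$ of
$$
\Delta_N=\cJ(\Theta)-\max_{S\subset\Theta,\ |S|\le N}\cJ(S).
$$

\subsection{Motivation}

Call a control $\hat v$ and a prior $Q$ on $\Theta$ an \emph{$\varepsilon$-extremal pair} if
\begin{equation}\label{extremal}
\sum_\theta Q(\theta)J_\theta(\hat v)\ge\max_\theta J_\theta(\hat v)-\varepsilon,\qquad
\sum_\theta Q(\theta)J_\theta'(\hat v;v-\hat v)\ge-\varepsilon\quad\text{for all }v\in\Vad,
\end{equation}
where $J'_\theta$ is the directional derivative. The maximum principle of \cite{HWX}, in its integrated form \cite[Theorem 4.5]{HWX}, says that every optimal control belongs to a $0$-extremal pair. Each atom of $Q$ brings its own state equation, filter and adjoint equations. A natural improvement would be to allow a small $\varepsilon$ and obtain a prior with few atoms.

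\begin{example}\label{ex}
Consider a bond with zero interest and a stock with unit volatility. The investor observes only the cumulative return $G$ of the stock, which satisfies $dG=\mu_\theta(t,\alpha(t))\,dt+d\bar W_\theta$. She holds the amount $v(t)\in[-1,1]$ in the stock, and her expected loss is
$$
J_\theta(v)=-\Eb_\theta\int_0^Tv\,dG=-\Eb_\theta\int_0^Tv(t)\mu_\theta(t,\alpha(t))\,dt .
$$
This is linear in $v$. Hence \eqref{extremal} gives $\cJ(\operatorname{supp}Q)\ge\cJ(\Theta)-2\varepsilon$, and so
\begin{equation}\label{link}
\Delta_N\le2\varepsilon\quad\text{whenever some $\varepsilon$-extremal pair has }|\operatorname{supp}Q|\le N .
\end{equation}
The application in \cite{HWX} has two market states, a bull and a bear market. Lower bounds for $\Delta_N$ show when no comparably small description exists.
\end{example}

\subsection{Literature Review}

Hu and Wang \cite{HW} proved a maximum principle with a worst-case prior under full information. Partial information and regime switching were added in \cite{HWX}. Neither paper estimates the size of the prior. Li and Zhou \cite{LZ} proved the related duality for Markov decision processes with a static unknown parameter, and left error bounds for discretizing that parameter to future work.

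When nothing is learned about the parameter, few scenarios often suffice. This is classical for matrix games; see Alth\"ofer \cite{Al} and Lipton and Young \cite{LY}. For uncertain ordinary differential equations, the Monte Carlo rate $N^{-1/2}$ was obtained by Melnikov and Milz \cite{MM} and by Javeed and Milz \cite{JM}. A different line of work counts the atoms of the exact worst-case prior in one specific Gaussian model; see No and Weissman \cite{NW} for the link with filtering, and \cite{FBD,FZGW} for recent counts.

The closest earlier results concern the approximation of a fixed mixture distribution. The soft covering lemma of Wyner \cite{Wy} and Han and Verd\'u \cite{HV} shows that the number of components needed is governed by the tail of the log-likelihood. Its Gaussian second-order term was found by Watanabe and Hayashi \cite{WH}, and Chatterjee and Diaconis \cite{CD} proved an analogue for importance sampling. Goldfeld, Cuff and Permuter \cite{GCP} made soft covering uniform over finitely many choices of an observer. We borrow the truncation of the likelihood and the union bound from these works. We also use the randomized Euler scheme of Stengle \cite{St} and the classical orthogonal signals of Gallager \cite[Chapter 8]{Ga}.

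\subsection{The Contribution of This Paper}

Items (i)--(iii) are proved under Assumption \ref{A}, which requires $\bar\sigma=0$, Lipschitz coefficients and costs in $[0,1]$.

\begin{itemize}
\item[(i)] We bound $\Delta_N$ by the tail of the log-likelihood, with leading constant $1$ and no dependence on $\Theta$ (Theorem \ref{upper}). The difficulty is that the controller knows which states were kept, and can steer the signal in continuous time so as to tell them apart. There is thus no fixed mixture to approximate.
\item[(ii)] The bound is asymptotically attained, even by the best choice of $N$ states (Theorem \ref{energy}). If $\tau^v_\theta\le H$, there is a cutoff at $\log N=H/2$ as $H\to\infty$. If only $\Eb^v_\theta\tau^v_\theta\le H$, the worst error is asymptotic to $H/(2\log N)$.
\item[(iii)] We find what happens when the bounded sensors of \cite{HWX} are replaced by linear ones, for bounded drifts and unit additive noise (Theorem \ref{linear}). With Brownian noise, the Monte Carlo rate holds for $T<\pi/2$ and fails for $T>\pi/2$, and we give the exact exponent. With the noise of a symmetric two-state chain, the error decays more slowly than any power of $N$.
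\item[(iv)] The condition $\bar\sigma=0$ cannot be dropped (Theorem \ref{corr}). For a fixed accuracy, bounded energy and $K$-Lipschitz sensors, $O(K^5)$ states suffice when $\bar\sigma=0$. Otherwise $\exp(K^{1/3})$ states may be too few.
\end{itemize}

Section \ref{S2} collects some estimates, and Section \ref{S3} restates Problem (FMS) in terms of priors. The main results are proved in Section \ref{S4}. Section \ref{S5} returns to Example \ref{ex}, and Section \ref{S6} concludes.

\section{Preliminaries}\label{S2}

The letter $\zeta$ denotes a standard normal variable independent of everything else, and $\bar\Phi(z)=\PP(\zeta>z)$. By $\E_\epsilon$ we denote the expectation over independent uniform signs $\epsilon_1,\dots,\epsilon_N$. Vectors carry the Euclidean norm.

\begin{lemma}\label{rad}
Let $\mathcal U$ be a set, and let all functions on $\mathcal U$ below be bounded.
\begin{itemize}
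\item[(i)] If $\theta_1,\dots,\theta_N$ are independent with law $Q$ on $\Theta$, then
$$\E\sup_{u}\Big(\frac1N\sum_jU_{\theta_j}(u)-\sum_\theta Q(\theta)U_\theta(u)\Big)\le\frac2N\,\E\,\E_\epsilon\sup_u\sum_j\epsilon_jU_{\theta_j}(u).$$
\item[(ii)] For $w^1,\dots,w^n$ in the unit ball of $\mathbb R^N$, $\E_\epsilon\max_k\langle\epsilon,w^k\rangle^2\le2\log(2n)+2$.
\item[(iii)] Fix $\omega\in(0,\infty)^N$, and for $a:\mathcal U\to\mathbb R^N$ put $\Rad(a)=\E_\epsilon\sup_u\sum_j\epsilon_j\omega_ja_j(u)$. If $\psi_1,\dots,\psi_N:\mathbb R^2\to\mathbb R$ are $\ell$-Lipschitz, then
$\Rad\big((\psi_j(a_j,a'_j))_j\big)\le\sqrt2\,\ell\,(\Rad(a)+\Rad(a'))$.
\end{itemize}
\end{lemma}

Item (i) is the usual symmetrization inequality, and (ii) follows from Hoeffding's inequality and a union bound; see \cite{BLM}. Item (iii) is Maurer's vector contraction inequality \cite{Ma}, applied to the maps $y\mapsto\omega_j\psi_j(y/\omega_j)$.

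\begin{lemma}\label{mart}
On any filtered probability space, let $B$ be a Brownian motion and let $k$ be progressive with $\tau=\int_0^Tk^2dt<\infty$. Put $Y=\int_0^Tk\,dB$.
\begin{itemize}
\item[(i)] $\E|1-e^{Y-\tau/2}|\le3(\E\tau)^{1/2}$.
\item[(ii)] If $0<s<2r$, then $\PP(Y+\tau/2>r)\le\PP(\tau>s)+\exp\big(-(r-s/2)^2/(2s)\big)$.
\item[(iii)] If $\tau\le H$ and $y\ge0$, then $\PP(Y+\tau/2>r)\le\bar\Phi\big((r-y-H/2)/\sqrt H\big)+e^{-y}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $Z=e^{Y-\tau/2}$ and $q=\E\tau$. Since $\E Z\le1$, we have $\E|1-Z|\le2\E(1-Z)^+$. This is at most $2$, and also at most $2\E|\log Z|\le2\sqrt q+q$. Use the first bound if $q>1$ and the second otherwise.

(ii) Apply the inequality $\PP(Y>x,\ \tau\le s)\le e^{-x^2/(2s)}$ with $x=r-s/2$.

(iii) Put $D=\sqrt{H-\tau}\,\zeta+(H-\tau)/2$. As $\E e^{\mathrm iuY+u^2\tau/2}=1$ for all real $u$, the variable $Y+\tau/2+D$ has law $\mathcal N(H/2,H)$. Moreover $\E e^{-D}=1$, so $\PP(D<-y)\le e^{-y}$.
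\end{proof}

\section{Equivalent Problem of Problem (FMS)}\label{S3}

Fix $L\ge\max\{2,2/T\}$. Unless stated otherwise, $C$ denotes constants that depend only on $L$, $T$ and $(\lambda_{ij})$.

\begin{assumption}\label{A}
The coefficients are Borel measurable, and for every $\theta$:
\begin{itemize}
\item[(i)] $\bar\sigma_\theta=0$. The functions $b_\theta,\sigma_\theta,\beta_{\theta,ij},f_\theta,\Psi_\theta$ are $L$-Lipschitz in $(x,v)$, and are bounded by $L$ at $(x,v)=(0,0)$.
\item[(ii)] $\Psi_\theta\ge0$, $f_\theta\ge0$ and $\sup\Psi_\theta+T\sup f_\theta\le1$.
\item[(iii)] $h_\theta$ is $K$-Lipschitz in $x$, and $h_\theta(\cdot,0,\cdot)$ is bounded.
\end{itemize}
\end{assumption}

The bound on $h_\theta(\cdot,0,\cdot)$ does not enter any of our constants.

Under Assumption \ref{A}, equation \eqref{state} has a unique solution. To see that $\E R^v_\theta=1$, stop the likelihood process when the accumulated energy reaches $n$. Under the resulting probability, $W$ is still a Brownian motion and $\alpha$ keeps its intensities, so $\sup_t|X|^2$ has expectation at most $C$. The probability of stopping is therefore $O(1/n)$, which proves the claim. In the same way,
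\begin{equation}\label{moment}
\Eb^v_\theta\sup_{t\le T}|X^v_\theta(t)|^2\le C .
\end{equation}

Let $\mathcal B(Q)=\inf_{v\in\Vad}\sum_\theta Q(\theta)J_\theta(v)$ be the Bayesian value of a prior. The next lemma rests on the familiar idea that atomless observations can replace randomization \cite{DWW}.

\begin{lemma}\label{minimax}
Under Assumption \ref{A}, $\cJ(S)=\max\{\mathcal B(Q):\operatorname{supp}Q\subset S\}$. Consequently,
$$\Delta_N=\max_Q\mathcal B(Q)-\max_{|\operatorname{supp}Q|\le N}\mathcal B(Q).$$
\end{lemma}

\begin{proof}
By the finite-dimensional minimax theorem, it suffices to show that the closure of the bounded set $\{(J_\theta(v))_{\theta\in S}:v\in\Vad\}$ is midpoint convex.

Replace a control $v$ by $v\one_{(\delta,T]}$ and let $\delta\to0$. Then $F^v_\theta$ and $R^v_\theta$ are recovered as limits in probability, and the likelihoods converge in $L^1$ by Scheff\'e's lemma. So the costs converge, and we need only consider two controls $v,v'$ that vanish on some $[0,\delta]$.

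Choose independent events $A_n\in\mathcal G_\delta$ of probability $1/2$. The control $v_n=\one_{A_n}v+\one_{A_n^c}v'$ is admissible, and by uniqueness
$$J_\theta(v_n)=\E\big[\one_{A_n}R^v_\theta F^v_\theta+\one_{A_n^c}R^{v'}_\theta F^{v'}_\theta\big].$$
The variables $\one_{A_n}-1/2$ are orthogonal and bounded, so their integrals against any integrable variable tend to $0$. Hence $J_\theta(v_n)\to(J_\theta(v)+J_\theta(v'))/2$.
\end{proof}

\begin{lemma}\label{reduce}
Under Assumption \ref{A}, suppose that the functions $U_\theta:\Vad\to\mathbb R$ satisfy $-\eta\le1-J_\theta-U_\theta\le p+\eta$ for some constants $p,\eta\ge0$. Then
$$\Delta_N\le p+2\eta+\frac2N\max_{\theta_1,\dots,\theta_N}\E_\epsilon\sup_{v\in\Vad}\sum_j\epsilon_jU_{\theta_j}(v).$$
\end{lemma}

\begin{proof}
Denote the last term by $\rho$, and take $Q$ with $\mathcal B(Q)=\cJ(\Theta)$. Lemma \ref{rad}(i) provides $\theta_1,\dots,\theta_N$ with $\frac1N\sum_jU_{\theta_j}\le\sum_\theta Q(\theta)U_\theta+\rho$ on $\Vad$. For every $v$,
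$$\max_jJ_{\theta_j}(v)\ge1-\frac1N\sum_jU_{\theta_j}(v)-p-\eta\ge\sum_\theta Q(\theta)J_\theta(v)-\rho-p-2\eta .$$
Now take the infimum over $v$.
\end{proof}

\section{Upper and Lower Bounds}\label{S4}

\subsection{The Upper Bound}

\begin{theorem}\label{upper}
Under Assumption \ref{A}, for all $N\ge1$ and $y\ge0$,
$$\Delta_N\le\sup_{\theta,v}\Pb^v_\theta\big(\log R^v_\theta>\log N-y\big)+C(1+K)e^{-y/5}.$$
\end{theorem}

\begin{proof}
We sample the control at $m$ random times that the controller does not know. This leaves finitely many control sequences for each path of the noise. The proof has three steps.

\emph{Step 1 (Sampled system).} Put $t_k=kT/m$. Let $s_k$ be uniform on $(t_{k-1},t_k)$ for $1\le k\le m$, independent of each other and of $(W,G,\alpha)$. Adjoin these times to the initial $\sigma$-field, leaving $\Vad$ unchanged. Let $V_m=[-1,1]\cap m^{-1}\mathbb Z$. For $u\in V_m^m$, let $\tilde X=\tilde X^u_\theta$ solve
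\begin{align*}
\tilde X(t)&=\frac Tm\sum_{k:\,t_k\le t}b_\theta(s_k,\tilde X(s_k),u_k,\alpha(s_k))+\int_0^t\sigma_\theta(r,\tilde X(r),\alpha(r))\,dW(r)\\
&\quad+\int_0^t\beta_\theta(r,\tilde X(r-),\alpha(r-))\bullet dM(r).
\end{align*}
Let $\tilde R^u_\theta$ be the likelihood formed with $\tilde X$ in place of $X$, and put
$$\tilde F^u_\theta=\Psi_\theta(\tilde X(T))+\frac Tm\sum_kf_\theta(s_k,\tilde X(s_k),u_k,\alpha(s_k))\in[0,1].$$

For $v\in\Vad$, let $u_k(v)$ be $v(s_k)$ rounded down to $V_m$. Write $\tilde X^v_\theta,\tilde R^v_\theta,\tilde F^v_\theta$ for the result of substituting $u=u(v)$. On $[0,t_k)$ the process $\tilde X^u_\theta$ involves only $u_1,\dots,u_{k-1}$. The variables $u_1(v),\dots,u_{k-1}(v)$ take finitely many values and are known at time $t_{k-1}$. So the substitution commutes with the stochastic integrals. In particular, $\tilde X^v_\theta$ is adapted and $\E\tilde R^v_\theta\le1$.

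\emph{Step 2 (Sampling error).} Fix $\theta$ and $v$ and drop them from the notation. Since $R$ does not involve the $s_k$, these times keep their law and their independence of $(W,G,\alpha)$ under $\Pb$. Put $B(t)=b(t,X(t),v(t),\alpha(t))$. Given $(W,G,\alpha)$, the variables
$$e_k=\frac TmB(s_k)-\int_{t_{k-1}}^{t_k}B(t)\,dt$$
are independent, centered and bounded by $2Tm^{-1}\sup|B|$. By Doob's inequality and \eqref{moment}, we have $\Eb\max_k|e_1+\dots+e_k|^2\le C/m$.

At any time $t$, the drift terms of $X$ and $\tilde X$ differ by at most
$$\max_k|e_1+\dots+e_k|+\frac Tm\big(\sup|B|+L\big)+\frac{LT}m\sum_{k:\,t_k\le t}|X(s_k)-\tilde X(s_k)|.$$
Let $\rho_k=\Eb\sup_{t<t_k}|X(t)-\tilde X(t)|^2$, which is finite. Doob's inequality for the integrals in $W$ and $M$ gives
$$\rho_k\le\frac Cm\Big(1+\sum_{i\le k}\rho_i\Big),\qquad \Eb|X(T)-\tilde X(T)|^2\le\frac Cm\Big(1+\sum_{i\le m}\rho_i\Big).$$
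For $m\ge2C$, the discrete Gronwall inequality yields $\Eb\sup_{t\le T}|X-\tilde X|^2\le C/m$, with a new constant.

The same argument for the running cost gives $\Eb|F-\tilde F|\le Cm^{-1/2}$. The ratio $\tilde R/R$ is the stochastic exponential of $\int(h(t,\tilde X,\alpha)-h(t,X,\alpha))\,d\bar W$. So Lemma \ref{mart}(i), applied under $\Pb$, gives $\E|R-\tilde R|\le CKm^{-1/2}$. Altogether,
\begin{equation}\label{eta}
\E|R-\tilde R|+\E\big[R\,|F-\tilde F|\big]\le\eta:=C(1+K)m^{-1/2}.
\end{equation}
The left side is at most $3$, so \eqref{eta} holds for every $m\ge1$ after enlarging $C$.

\emph{Step 3 (Truncation and counting).} Put $a=Ne^{-y}$ and $U_\theta(v)=\E[(\tilde R^v_\theta\wedge a)(1-\tilde F^v_\theta)]$. By \eqref{eta}, this is within $\eta$ of $\E[(R^v_\theta\wedge a)(1-F^v_\theta)]$. Hence Lemma \ref{reduce} applies with $p=\sup_{\theta,v}\Pb^v_\theta(R^v_\theta>a)$.

Fix $\theta_1,\dots,\theta_N$. With the convention $0/0=0$, define
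$$w^u=\big((\tilde R^u_{\theta_j}\wedge a)(1-\tilde F^u_{\theta_j})\big)_{j\le N},\qquad\Gamma=\max_{u\in V_m^m}\frac{|\langle\epsilon,w^u\rangle|}{|w^u|}.$$
The variable $\Gamma$ does not depend on the control, and $\E_\epsilon\Gamma^2\le Cm\log(2m)$ by Lemma \ref{rad}(ii). For every $v$ we have $\E|w^{u(v)}|^2\le a\sum_j\E\tilde R^v_{\theta_j}\le aN$. So for fixed signs,
$$\sum_j\epsilon_jU_{\theta_j}(v)\le\E\big[\Gamma\,|w^{u(v)}|\big]\le(aN\,\E\Gamma^2)^{1/2}.$$
Taking the supremum over $v$ and averaging over the signs, we get
$$\Delta_N\le p+C(1+K)m^{-1/2}+C\big(e^{-y}m\log(2m)\big)^{1/2}.$$
The choice $m=\lceil e^{2y/5}\rceil$ finishes the proof.
\end{proof}

\begin{corollary}\label{tail}
Under Assumption \ref{A}, for $N\ge2$ and $0<\delta<1/2$,
$$\Delta_N\le\sup_{\theta,v}\Pb^v_\theta\big(\tau^v_\theta>(2-4\delta)\log N\big)+C(1+K)N^{-\delta^2/4}.$$
\end{corollary}

\begin{proof}
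We have $\log R^v_\theta=\int_0^Th_\theta\,d\bar W^v_\theta+\tau^v_\theta/2$. Take $y=\delta\log N$, and use Lemma \ref{mart}(ii) with $r=(1-\delta)\log N$ and $s=(2-4\delta)\log N$.
\end{proof}

\subsection{The Lower Bound}

In the following construction the controller observes until time $T_0\in(0,T)$, and is then rewarded for reproducing a sign pattern that depends on $\theta$.

Cut each of $[0,T_0]$ and $(T_0,T]$ into $2^k$ equal intervals, called intervals of generation $k$. Let $r_k$ take the values $1,-1,1,-1,\dots$ on them. On each of the two periods, with normalized Lebesgue measure, the $r_k$ are independent uniform signs.

Let $\xi$ be a process with square integrable paths, progressive for the filtration of $(W,\alpha)$. For $\theta\in\Theta_n=\{n+1,\dots,2n\}$, suppose that the observed signal is $r_\theta\xi$ and that
\begin{equation}\label{family}
J_\theta(v)=\E\big[R_\theta\,\phi(u_\theta(v))\big],\qquad u_\theta(v)=\frac1{T-T_0}\int_{T_0}^Tr_\theta v\,dt .
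\end{equation}
Here $R_\theta=\exp(\int_0^Tr_\theta\xi\,dG-\frac12\int_0^T\xi^2dt)$, and $\phi$ is a Lipschitz function with $\phi(0)>\phi(1)$. A \emph{test function} is a unit vector $g\in L^2[0,T_0]$ that is constant on the intervals of some generation. We write $\langle g,\xi\rangle=\int_0^{T_0}g\xi\,dt$.

\begin{lemma}\label{lower}
For the family \eqref{family}, $\liminf_n\cJ(\Theta_n)\ge\phi(0)$. Moreover, for every $N\ge2$ and every test function $g$,
$$\liminf_{n\to\infty}\Delta_N\ge\big(\phi(0)-\phi(1)\big)\Big(1-\frac1{\sqrt{4\pi\log N}}\Big)\,\PP\big(\zeta+\langle g,\xi\rangle>\sqrt{2\log N}\big).$$
\end{lemma}

\begin{proof}
\emph{Step 1 (All states).} The process $\int r_\theta\,dG$ is a Brownian motion independent of $\xi$. So the law of $R_\theta$ depends neither on $\theta$ nor on $n$, and $\E R_\theta=1$. Bessel's inequality gives $\sum_\theta u_\theta(v)^2\le1$. Hence, uniformly in $v$,
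$$\frac1n\sum_{\theta\in\Theta_n}\E\big[R_\theta|u_\theta(v)|\big]\le\E(R_{2n}-n^{1/4})^++n^{-1/4}\to0 .$$
Since $\phi$ is Lipschitz, the first assertion follows.

\emph{Step 2 (Any $N$ states).} Let $S\subset\Theta_n$ with $|S|\le N$. Let $\hat\theta$ maximize $Z_k=\int_0^{T_0}r_kg\,dG$ over $k\in S$, and use the control $v=r_{\hat\theta}\one_{(T_0,T]}$. Then $u_\theta(v)=\one_{\{\hat\theta=\theta\}}$, so
$$J_\theta(v)=\phi(0)-(\phi(0)-\phi(1))\,\Pb_\theta(\hat\theta=\theta).$$

For large $n$, the functions $r_kg$ with $k\in\Theta_n$ are orthonormal. Apply the Cameron--Martin theorem conditionally on $(W,\alpha)$. Under $\Pb_\theta$ the law of $\xi$ is unchanged, and
$$Z_k=\zeta_k+\int_0^{T_0}r_kr_\theta g\xi\,dt,$$
where the $\zeta_k$ are independent standard normal variables, independent of $\xi$.

For $k=\theta$ the integral equals $\langle g,\xi\rangle$. For $k\ne\theta$, the product $r_kr_\theta$ has mean zero on each interval of generation $n$. The integral is then bounded in modulus by $d_n=\|g\xi-\Pi_n(g\xi)\|_{L^1[0,T_0]}$, where $\Pi_n$ averages over these intervals. Note that $d_n\to0$ almost surely. With $x=\sqrt{2\log N}$, every $\theta\in S$ satisfies
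$$\Pb_\theta(\hat\theta=\theta)\ge\big(1-N\bar\Phi(x)\big)\,\PP\big(\zeta+\langle g,\xi\rangle>x+d_n\big).$$
The right side does not depend on $S$ or $\theta$, and $N\bar\Phi(x)\le(4\pi\log N)^{-1/2}$. Let $n\to\infty$.
\end{proof}

\subsection{Sharp Laws under Energy Constraints}

Among the systems satisfying Assumption \ref{A}, let $\mathfrak P(H,K)$ consist of those with $\tau^v_\theta\le H$ almost surely for all $\theta,v$. Let $\mathfrak M(H,K)$ consist of those with $\Eb^v_\theta\tau^v_\theta\le H$ for all $\theta,v$.

\begin{theorem}\label{energy}
\begin{itemize}
\item[(i)] Let $z\in\mathbb R$. If $H\to\infty$, $\log N=H/2+(z+o(1))\sqrt H$ and $\log(1+K)=o(\sqrt H)$, then
$$\Delta_N(\mathfrak P(H,K))\to\bar\Phi(z).$$
\item[(ii)] For fixed $H>0$ and $K\ge0$,
$$\Delta_N(\mathfrak M(H,K))\sim\frac H{2\log N}\qquad\text{as }N\to\infty .$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (Upper bounds).} For (i), take $y=5\log(1+K)+H^{1/4}=o(\sqrt H)$. Theorem \ref{upper} and Lemma \ref{mart}(iii) give
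$$\Delta_N\le\bar\Phi\Big(\frac{\log N-2y-H/2}{\sqrt H}\Big)+e^{-y}+Ce^{-H^{1/4}/5}\to\bar\Phi(z).$$
For (ii), Corollary \ref{tail} and Markov's inequality give $\limsup_N\Delta_N(\mathfrak M(H,K))\log N\le H/(2-4\delta)$. Let $\delta\to0$.

\emph{Step 2 (Lower bound in (i)).} In this step and the next, $T_0\le T/2$ and
$$\sigma=\beta=f=0,\quad b_\theta=\frac{r_\theta(t)v}{T-T_0}\one_{(T_0,T]}(t),\quad\Psi(x)=\cos^2\frac{\pi x}2,\quad h_\theta=r_\theta(t)h(t,i),$$
with $h$ bounded. Assumption \ref{A} holds with $K=0$. Since $X(T)=u_\theta(v)$, the costs have the form \eqref{family} with $\phi=\Psi$, and $\phi(0)-\phi(1)=1$.

Take $T_0=T/2$, $h=\sqrt{H/T_0}\,\one_{[0,T_0]}$ and $g=T_0^{-1/2}$. The energy is $H$, and $\langle g,\xi\rangle=\sqrt H$. As $\sqrt{2\log N}=\sqrt H+z+o(1)$, Lemma \ref{lower} gives the lower bound $\bar\Phi(z)-o(1)$.

\emph{Step 3 (Lower bound in (ii)).} Fix $\delta>0$ and put $s=(2+\delta)\log N$. The function $t\mapsto\PP(\alpha(t)=2)$ is continuous, vanishes at $0$, and is positive for $t>0$. Let $T_0$ be the first time it equals $H/s$. For large $N$ this time exists and is at most $T/2$. For $\rho=2^{-k}T_0$, define
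\begin{equation}\label{rare}
g=\rho^{-1/2}\one_{(T_0-\rho,T_0]},\qquad h(t,i)=\sqrt s\,g(t)\one_{\{i=2\}} .
\end{equation}
The mean energy is at most $H$. If $\alpha=2$ throughout $(T_0-\rho,T_0]$, then $\langle g,\xi\rangle=\sqrt s$. The probability of this event tends to $H/s$ as $k\to\infty$. Since $\sqrt s-\sqrt{2\log N}\to\infty$, Lemma \ref{lower} gives $\Delta_N(\mathfrak M(H,K))\ge(1-o(1))H/s$. Let $\delta\to0$.
\end{proof}

\begin{remark}
Each example in Steps 2 and 3 has a bounded sensor and satisfies the assumptions of \cite{HWX}, with a constant depending on the example. In Step 3 the sensor is strong only in a regime that is rarely occupied. Its supremum grows with $N$, while its mean energy does not.
\end{remark}

\subsection{Linear Sensors}

We now keep all Lipschitz and growth constants fixed. Consider the systems satisfying Assumption \ref{A} with
$$|b_\theta|\le L,\qquad h_\theta(t,x,i)=c_\theta(t)x,\qquad|c_\theta|\le1 .$$
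Let $\mathfrak L_W$ be the subclass with $\sigma=1$ and $\beta=0$. For a two-state chain with $\lambda_{12}=\lambda_{21}=\lambda$, let $\mathfrak L_M$ be the subclass with $\sigma=0$ and $\beta_{12}=\beta_{21}=1$.

\begin{theorem}\label{linear}
As $N\to\infty$,
\begin{align}
\Delta_N(\mathfrak L_W)&=N^{-\min\{1/2,\ \pi^2/(\pi^2+4T^2)\}+o(1)},\label{LW}\\
\Delta_N(\mathfrak L_M)&=\exp\Big(-(1+o(1))\sqrt{\frac{\log N}{2T}}\,\log\log N\Big).\label{LM}
\end{align}
If $T<\pi/2$, then $\sqrt N\Delta_N(\mathfrak L_W)$ stays between two positive constants.
\end{theorem}

\begin{proof}
Let $\kappa=4T^2/\pi^2$, the largest eigenvalue of the Brownian covariance operator on $L^2[0,T]$. The exponent in \eqref{LW} is $\min\{1/2,1/(1+\kappa)\}$. Let $\nu(t)$ be the number of jumps of the symmetric two-state chain up to time $t$. It is a Poisson process, so for fixed $t>0$,
\begin{equation}\label{poisson}
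\PP(\nu(t)\ge x)=\exp\big(-(1+o(1))\,x\log x\big)\qquad\text{as }x\to\infty .
\end{equation}

\emph{Step 1 (Lower bounds).} Take $b=\Psi=0$, $c_\theta=r_\theta$ and $f_\theta=\gamma(1-r_\theta(t)v)\one_{(T_0,T]}(t)$, where $\gamma=\min\{1,1/(2T)\}$. This is the family \eqref{family} with $\xi=X$ and $\phi(u)=\gamma(T-T_0)(1-u)$.

In $\mathfrak L_W$ we have $\xi=W$. By choosing $T_0$ and $g$, we can bring the variance $\kappa'$ of $\langle g,W\rangle$ arbitrarily close to $\kappa$. Lemma \ref{lower} then gives the lower bound $N^{-1/(1+\kappa')+o(1)}$.

For the other exponent, given $S$, use $v=\operatorname{sign}\sum_{k\in S}r_k$ on $(T_0,T]$. By symmetry and Khintchine's inequality, every $\theta\in S$ has
$$u_\theta(v)=|S|^{-1}\E_\epsilon|\epsilon_1+\dots+\epsilon_{|S|}|\ge(3N)^{-1/2}.$$
With the first assertion of Lemma \ref{lower}, this gives $\Delta_N(\mathfrak L_W)\ge\gamma(T-T_0)(3N)^{-1/2}$.

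In $\mathfrak L_M$ we have $\xi(t)=\nu(t)-\lambda t$. Take $T_0=T-\delta$ and $g=T_0^{-1/2}$, so that
$$\langle g,\xi\rangle\ge\nu(\delta)(T_0-\delta)T_0^{-1/2}-C .$$
Apply Lemma \ref{lower} and \eqref{poisson}, restricting to $\zeta\ge0$, and then let $\delta\to0$. This gives the lower bound in \eqref{LM}.

\emph{Step 2 (Upper bound in \eqref{LM}).} Every system in $\mathfrak L_M$ has $\tau^v_\theta\le T(\nu(T)+C)^2$, and $\nu$ keeps its law under $\Pb^v_\theta$. Apply Corollary \ref{tail} and \eqref{poisson} with $x=\sqrt{(2-4\delta)\log N/T}-C$. The term $N^{-\delta^2/4}$ is negligible. Let $\delta\to0$.

\emph{Step 3 (A pathwise bound in $\mathfrak L_W$).} Fix $\theta_1,\dots,\theta_N$, and write $j$ for $\theta_j$. Then $X^v_j=W+D^v_j$ with $|\dot D^v_j|\le L$. Let $R^0_j$ be the likelihood of the signal $c_jW$, and put
$$Y_j(t)=\int_t^Tc_j\,(dG-c_jW\,ds),\qquad Y^*_j=1+\sup_t|Y_j(t)| .$$
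Integration by parts gives
$$R^v_j=R^0_j\exp(Y_j^*A^v_j),\qquad A^v_j=\frac1{Y^*_j}\int_0^T\Big(Y_j\,b_j(t,X^v_j,v,\alpha)-\tfrac12c_j^2(D^v_j)^2\Big)dt .$$
Here $|A^v_j|\le C_0$, with $C_0$ depending only on $L$ and $T$. Put
$$\Lambda_j=2e^{(C_0+1)Y_j^*},\qquad\omega_j=\E[R^0_j\Lambda_j\mid\mathcal G_T].$$
Given $G$, let $P_j$ be the probability with density $R^0_j\Lambda_j/\omega_j$ with respect to the law of $(W,\alpha)$. Then
\begin{equation}\label{rep}
J_j(v)=\E\Big[\omega_j\int\psi_j(A^v_j,F^v_j)\,dP_j\Big],\qquad\psi_j(a,a')=\Lambda_j^{-1}e^{Y^*_ja}a' .
\end{equation}
The function $\psi_j$ is $1$-Lipschitz on $[-C_0,C_0]\times[0,1]$, and we extend it to $\mathbb R^2$ with the same constant.

Fix a finite set of controls, a path of $G$, and one path of $(W,\alpha)$ for each $j$. Let $\Rad$ be as in Lemma \ref{rad}(iii), with the weights $\omega_j$. The vector whose entries all equal $v(t)$ has $\Rad\le|\omega|$. Therefore
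$$\Rad(X(t))\le\sqrt2L\int_0^t\big(\Rad(X(s))+|\omega|\big)ds,$$
and $\Rad(X(t))\le C|\omega|$ by Gronwall's inequality.

The integrands of $A_j$ (including the factor $1/Y_j^*$) and of $F_j$ are $C$-Lipschitz in $(X_j,v)$ on the range $|X_j-W|\le LT$. Two more contraction steps give $\Rad(A)+\Rad(F)\le C|\omega|$ and then $\Rad(\psi(A,F))\le C|\omega|$. Integrate with respect to $P_1\otimes\dots\otimes P_N$ and $G$, and use \eqref{rep}. As the finite set of controls was arbitrary,
$$\E_\epsilon\sup_{v\in\Vad}\sum_j\epsilon_jJ_j(v)\le C\,\E|\omega| .$$

\emph{Step 4 (Moments of the weights).} Fix $p\in(1,2]$ and $q$ with $p-1<q<1/\kappa$. Let $\E^0_j$ be the expectation under $R^0_j\,d\PP$, and put $\ell_j=\E[R^0_j\mid\mathcal G_T]$.

The covariance operator of $c_jW$ has eigenvalues $\kappa_k\le\kappa$ with $\sum_k\kappa_k\le T^2/2$. Let $Z_k$ be the integrals of its normalized eigenfunctions against $dG$. Integrating out the Karhunen--Lo\`eve coefficients of $c_jW$ gives
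$$\ell_j=\prod_k(1+\kappa_k)^{-1/2}\exp\frac{\kappa_kZ_k^2}{2(1+\kappa_k)} .$$
Under $R_j^0\,d\PP$ the $Z_k$ are independent with laws $\mathcal N(0,1+\kappa_k)$. So $\E^0_j\ell_j^q\le\prod_k(1-q\kappa_k)^{-1/2}$, which is bounded uniformly over the class.

Under the same measure $G-\int c_jW\,dt$ is a Brownian motion, so every moment of $\Lambda_j$ is uniformly bounded. By the inequalities of H\"older and Jensen,
$$\E\omega_j^p=\E^0_j\big[\ell_j^{p-1}\,\E^0_j[\Lambda_j\mid\mathcal G_T]^p\big]\le C_p .$$
Since $p\le2$, we have $\E|\omega|\le(\sum_j\E\omega_j^p)^{1/p}\le(C_pN)^{1/p}$. Lemma \ref{reduce}, with $U_\theta=1-J_\theta$, now gives $\Delta_N(\mathfrak L_W)=O(N^{1/p-1})$. If $\kappa<1$, take $p=2$. Otherwise let $p\uparrow1+1/\kappa$.
\end{proof}

\subsection{Correlated Noises}

The model of \cite{HWX} allows $\bar\sigma\ne0$. The controller can then write an exponentially small label into each retained model and amplify it by feedback, at bounded signal energy. The amplification resembles the coding scheme of Schalkwijk and Kailath \cite{SK}.

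\begin{theorem}\label{corr}
Let $T=4$. For every sufficiently large $K$, there is a system with $|h_\theta|\le1$, $\tau^v_\theta\le2$ and $0\le\bar\sigma_\theta\le1$ that satisfies Assumption \ref{A} apart from the condition $\bar\sigma_\theta=0$, and for which
$$\Delta_N\ge1/25\qquad\text{for all }N\le\exp(K^{1/3}).$$
\end{theorem}

For comparison, $\tau^v_\theta\le2$ implies $\E(R^v_\theta)^2\le e^2$, and hence $\Pb^v_\theta(R^v_\theta>a)\le e^2/a$. So when $\bar\sigma=0$, Theorem \ref{upper} gives $\Delta_N<1/25$ as soon as $N\ge C(1+K)^5$.

\begin{proof}
Put $s=K^{-2/3}$, $\Theta=\{1,\dots,2n\}$ and $e_\theta=(-1)^\theta$. Let $r_\theta$ be the sign functions above on $[0,1]$. Choose a smooth $\chi$ with $|\chi|\le1$, $|\chi'|\le1$ and $\chi(x)=x$ for $|x|\le1/2$. The only nonzero coefficients are
\begin{gather*}
b_\theta=r_\theta(t)v\ \text{ on }[0,1],\qquad b_\theta=v,\ \ \bar\sigma_\theta=s\ \text{ on }(1,2],\\
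h_\theta=-\chi(Kx)\ \text{ on }(1,3],\qquad f_\theta=\tfrac12(1-e_\theta v)\ \text{ on }(3,4].
\end{gather*}
The cost $F^v_\theta$ lies in $[0,1]$. To meet Assumption \ref{A}(ii) literally, we realize it as a terminal cost at the end of the proof. On $(1,2]$ the state equation reads
\begin{equation}\label{amp}
dX=\big(v+s\chi(KX)\big)dt+s\,dG ,
\end{equation}
and it can be solved path by path.

\emph{Step 1 (All states).} Given $v$, let $X^\circ$ and $R^\circ$ be the state and likelihood obtained by restarting from $0$ at time $1$. They do not depend on $\theta$. On $[1,3]$, Gronwall's inequality gives $|X_\theta-X^\circ|\le e^{sK}|X_\theta(1)|$. Bessel's inequality gives $\sum_\theta X_\theta(1)^2\le1$. By Lemma \ref{mart}(i) under $R^\circ d\PP$,
$$\frac1{2n}\sum_\theta\E|R^v_\theta-R^\circ|\le3Ke^{sK}n^{-1/2}.$$
The average of $F^v_\theta$ over $\theta$ is $1/2$. Hence $\cJ(\Theta)\ge1/2-3Ke^{sK}n^{-1/2}$.

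\emph{Step 2 (Any $N$ states).} Let $|S|\le e^{sK}$ and $x_0=e^{-sK}/(4K)$. On $[0,1]$ use $v=x_0\sum_{k\in S}e_kr_k$. This is admissible and gives $X_\theta(1)=e_\theta x_0$ for $\theta\in S$.

On $(1,2]$, let $dY=-KY\,dt+s\,dG$ with $Y(1)=0$, and let $v$ be $-(1+s)KY$ truncated to $[-1,1]$. We have
$$Y(t)=s\int_0^\infty Ke^{-Ku}\big(G(t)-G((t-u)\vee1)\big)du .$$
So $K|Y|\le K^{-1/15}[G]_{2/5}$, where $[G]_{2/5}$ is the H\"older seminorm on $[1,2]$. The event $A=\{\sup K|Y|\le1/8\}$ therefore satisfies
$$\Pb^v_\theta(A^c)\le e\,\PP(A^c)^{1/2}\to0\qquad\text{as }K\to\infty .$$

On $A$ the truncation is inactive. The path $Y(t)+e_\theta x_0e^{sK(t-1)}$ stays in $\{|Kx|\le3/8\}$ and solves \eqref{amp}, so it equals $X_\theta(t)$. Thus $-e_\theta h_\theta\ge1/8$ on $(2,3]$. On $(3,4]$ use $v=-\operatorname{sign}(G(3)-G(2))$. For $\theta\in S$,
$$J_\theta(v)=\Pb^v_\theta(v(4)\ne e_\theta)\le\Pb^v_\theta(A^c)+\bar\Phi(1/8).$$
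Since $\bar\Phi(1/8)<0.451$, we get $\Delta_N\ge0.048$ by taking first $K$ and then $n$ large.

\emph{Step 3 (Terminal form of the cost).} Put $f=0$, and on $(3,4]$ let $b_\theta=v/2$. Let $\Psi_\theta(x)=\frac12(1-e_\theta\sin\pi x)$, which is $2$-Lipschitz with values in $[0,1]$. Assumption \ref{A}(ii) now holds.

In Step 1, the bound $|X_\theta-X^\circ|\le e^{sK}|X_\theta(1)|$ persists up to time $4$, and the average of $\Psi_\theta(X^\circ(4))$ over $\theta$ is $1/2$. So the lower bound for $\cJ(\Theta)$ changes by at most $2e^{sK}n^{-1/2}$.

In Step 2, on $A$ we have $|X_\theta(4)-v(4)/2|\le3/(8K)$. So $\Psi_\theta(X_\theta(4))$ is within $1/K$ of $\one_{\{v(4)\ne e_\theta\}}$, and the upper bound changes by at most $1/K$. Hence $\Delta_N\ge1/25$ for large $K$ and $n$.
\end{proof}

\section{A Portfolio Selection Problem}\label{S5}

We return to Example \ref{ex}, with bounded appreciation rates. There each $J_\theta$ is a continuous linear functional on the weakly compact convex set $\Vad\subset L^2$. By the minimax theorem, an optimal control and a $0$-extremal pair exist. The next result shows that the prior cannot be made small, even approximately.

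\begin{theorem}\label{portfolio}
Let $T=2$ and $0<c<1/4$. For every sufficiently small $\varepsilon>0$, there is a market as in Example \ref{ex}, with bounded appreciation rates and
$$\E\int_0^2\mu_\theta(t,\alpha(t))^2dt\le2\qquad\text{for all }\theta,$$
in which every $\varepsilon$-extremal pair has $|\operatorname{supp}Q|>e^{c/\varepsilon}$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $2c(2+\delta)<1$. Put $N=\lfloor e^{c/\varepsilon}\rfloor$ and $s=(2+\delta)\log N$. Take $T_0\le1$, $\rho$, $g$ and $h$ as in \eqref{rare} with $H=1$. For $\theta\in\Theta_n$, let
$$\mu_\theta(t,i)=r_\theta(t)\Big(h(t,i)+\frac{\one_{(T_0,2]}(t)}{2-T_0}\Big).$$
The two terms have disjoint supports, and each has mean energy at most $1$.

The expected gain before time $T_0$ is at most $\sqrt{s\rho}$ in modulus. Up to this error, $J_\theta$ has the form \eqref{family} with $\phi(u)=-u$. Take $\rho$ small and then $n$ large. As in Step 3 of the proof of Theorem \ref{energy}, Lemma \ref{lower} gives
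$$\Delta_N\ge\frac{1-o(1)}s\ge\frac{(1-o(1))\,\varepsilon}{c(2+\delta)}\qquad\text{as }\varepsilon\to0 .$$
For small $\varepsilon$ this exceeds $2\varepsilon$, and \eqref{link} completes the proof.
\end{proof}

In this market, each state is a calendar of bull and bear periods. No strategy earns an appreciable expected profit under all calendars. Yet for any list of $N$ calendars, one strategy earns about $1/((2+\delta)\log N)$ under each of them. It identifies the calendar whenever the rare regime occurs, and then follows it.

\section{Conclusions}\label{S6}

For bounded drift control with independent noises and bounded costs, the number of atoms needed by a nearly worst-case prior is controlled by the information that the observation carries about the market state. We found the exact worst-case asymptotics under pathwise and mean energy constraints, and the exact logarithmic asymptotics for two classes of linear sensors. In particular, a mean energy bound does not allow the prior in the maximum principle to be replaced by one with polynomially many atoms in $1/\varepsilon$.

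The upper bounds do not cover controlled diffusion coefficients or nonlinear backward generators. For correlated noises, Theorem \ref{corr} shows that the dependence on $K$ is not polynomial, but we have not determined its exact order.

\end{document}
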